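\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\normal}{{\sf N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ss}{\Sigma_{\rm s}}
\newcommand{\St}{\Sigma_{\rm t}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
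\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Disagreement-on-the-Line for Deep Networks under Singular Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The disagreement of two neural networks on unlabeled data is used to predict their error under distribution shift. High-dimensional theory for this method covers random features regression, where the line for error and the line for disagreement can have different intercepts. We prove that the method succeeds for deep ReLU classifiers with all layers trained, when training is modeled as drawing Gaussian weights conditioned on zero training error. The source inputs are Gaussian, the sample size is proportional to the dimension $d$, and the widths are $o(d/\log d)$. The labels follow an arbitrary unknown rule of $o(d)$ random directions. For all but a vanishing fraction of sample sizes, and every bounded trace-preserving change of covariance, the target disagreement of a single pair of networks consistently estimates their target error. Source and target may be mutually singular. When the source covariance has finitely many large eigenspaces, we allow an \emph{arbitrary} target distribution on the sphere and find the exact limit of the method. Disagreement is consistent if independent target points are asymptotically orthogonal, and otherwise no estimator is consistent for all labeling rules. With frozen random features, the same training rule can give models that almost always agree and are wrong a quarter of the time.
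\end{abstract}

\section{Introduction}

A classifier deployed on a new population rarely comes with labels from that population, so its error there cannot be measured. Its \emph{disagreement} with a second model can be. Experiments show that the disagreement of two interpolating networks is close to their test error \cite{NB20,JNBK22}. Under distribution shift, target accuracy is often a linear function of source accuracy across models \cite{M+21}, and \cite{BJRK22} found that the agreements of these models then fall on the same line. They observed this for neural networks, but not for classical models.

Lee, Moniri, Huang, Dobriban and Hassani \cite{LMHDH23} developed a high-dimensional theory of this \emph{disagreement-on-the-line} phenomenon. They studied random features regression under a change of Gaussian covariance, using a Gaussian equivalence conjecture. For overparameterized ridgeless models, they found that the two lines share a slope but can have different intercepts. Predicting target error requires both, so the success of the method for deep networks remained unexplained.

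The main obstacle is the shift itself. Disagreement equals error when the ensemble of trained models is calibrated on the test distribution \cite{JNBK22}. The standard way to carry calibration from one domain to another is through the density ratio \cite{KKGKR22,YL26}. In high dimensions there is no useful ratio. Two Gaussians with bounded covariances are asymptotically singular as soon as $\|\St-\Ss\|_F\to\infty$. This leads to our question:

\begin{center}
\textit{Does the disagreement of deep networks reveal their error on a domain that has\\ no overlap with the training distribution? For which domains can it do so?}
\end{center}

We answer this for \emph{random interpolators}, which are standard ReLU networks whose Gaussian weights are conditioned on fitting the training set. The network is told nothing about the labeling rule, the noise, or the two domains. We show that its predictions can nevertheless replace the missing target labels.

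\subsection{Main Contributions}

\begin{itemize}
\item Under Gaussian covariate shift, the target disagreement between a random interpolator and \emph{any} model trained on the same sample consistently estimates the target error of that model (Theorem \ref{thm:main}). No Gaussian equivalence conjecture is used.
\item The target vs.\ source plots of error and of disagreement therefore coincide, across architectures and nested samples. If one is a line, so is the other, with the same slope and intercept (Corollary \ref{cor:same}). For a natural family of shifts we find the line explicitly (Corollary \ref{cor:line}).
\item For sources with finitely many large eigenspaces, we treat every target distribution on the sphere. Disagreement is consistent exactly when consistent estimation is possible for all teachers (Theorem \ref{thm:any}).
\item Feature learning matters. On the same data, infinitely wide ReLU random features trained by the same rule can have disagreement near $0$ and error near $1/4$ (Proposition \ref{prop:frozen}).
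\end{itemize}

\subsection{Related Work}

\paragraph{Disagreement and error.}
The closest work is \cite{LMHDH23}. Agreement-on-the-line for linear classifiers is studied in \cite{BRK25}. Calibration-type conditions that imply equality of disagreement and error are given in \cite{JNBK22,Nik26}. Experiments in \cite{KG22} show that such conditions can deteriorate under shift. Bounds on disagreement itself appear in \cite{E+26}. Without assumptions on the labels, target error cannot be identified \cite{GBLNS22}.

\paragraph{Random interpolators.}
Conditioning a random network on zero training error is a common model of deep learning \cite{VCL19,C+23}. Its in-distribution error has been bounded for narrow teachers \cite{B+24}, under label noise \cite{H+24}, and with continuous weights \cite{MW26}. We use two ideas from this work. Embedding a small network in a large one costs little prior mass \cite{B+24}, and a separate subnetwork can store the label noise \cite{H+24}.

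\paragraph{Technical tools.}
When the learner's prior equals the teacher's, expected disagreement equals expected error by the Nishimori identity \cite{ZK16}. Our prior is mismatched. We compare the two by the chain rule for relative entropy, as in \cite{Bar98}, and we use the pinning argument of \cite{Mon08}. Reducing a smoothed function to a few influential directions is in the spirit of \cite{DMN21}.

\section{Preliminaries}

\subsection{Problem Setting}

There are $K\ge2$ classes, and $\cP_K\subset\R^K$ is the probability simplex. Let $B\in\R^{r\times d}$ have i.i.d.\ $\normal(0,1)$ entries, and let $g:\R^r\to\cP_K$ be any measurable map. Given $B$, the data are i.i.d.\ with
\begin{equation}\label{eq:data}
x_i\sim\normal(0,\Ss),\qquad \Prob(y_i=c\mid x_i,B)=\eta_c(x_i),\qquad \eta(x)=g(Bx/\sqrt d).
\end{equation}
We call $\eta$ the \emph{teacher} and write $\cS_n=(x_i,y_i)_{i\le n}$. The map $g$ may depend on $d$ and need not be continuous. Examples include all multi-index models, with any label noise that depends on $Bx$, and deep networks with first layer $B$. Taking the sign of the response in \cite{LMHDH23} gives an example with $r=1$.

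The learner is a network with $L$ hidden layers of widths $N_1,\dots,N_L$ and activation $\sigma(t)=\max(t,0)$:
\[
z^1=Wx/\sqrt d+b^1,\qquad z^{l+1}=W^{l+1}\sigma(z^l)/\sqrt{N_l}+b^{l+1},\quad 1\le l\le L.
\]
Its prediction $h(x)$ is the vertex of $\cP_K$ indexed by the largest entry of $z^{L+1}\in\R^K$, with a fixed rule for ties. Under the \emph{prior}, all weights and biases are i.i.d.\ $\normal(0,1)$.

A \emph{random interpolator} of $\cS_n$ is a draw from the prior conditioned on classifying all $n$ points correctly. If this event has prior probability zero, we draw from the prior. The proof shows that this exception has vanishing probability.

\subsection{Distribution Shift}

The source domain is $\cD_{\rm s}=\normal(0,\Ss)$. At test time the inputs follow a target law $\cD_{\rm t}$ that does not depend on $B$ or the sample, and the teacher is unchanged. Except in Section \ref{sec:any}, we take $\cD_{\rm t}=\normal(0,\St)$.

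\subsection{Definition of Disagreement}

For $j\in\{{\rm s},{\rm t}\}$ and functions $f,f':\R^d\to\R^K$, let $\ip{f}{f'}_j=\E_{x\sim\cD_j}f(x)^\top f'(x)$. We write $\ip{\cdot}{\cdot}_\Sigma$ when $x\sim\normal(0,\Sigma)$.

\begin{definition}[Disagreement and error]
For classifiers $f,f':\R^d\to\cP_K$, let
\[
\Dis_j(f,f')=1-\ip{f}{f'}_j,\qquad \Err_j(f)=1-\ip{f}{\eta}_j .
\]
\end{definition}

For hard classifiers these are the usual 0-1 disagreement and error. They average only over the test point, so they remain random through the teacher, the sample and the training runs.

We say that $f$ is \emph{trained on $\cS_n$} if it is a measurable function of $\cS_n$ and independent randomness. This includes networks of any size trained by stochastic gradient descent, and methods that use unlabeled target data.

\subsection{Conditions}

Constants $\alpha>0$ and $C_0\ge1$ are fixed, and $d\to\infty$. We consider sample sizes $n\le\alpha d$.

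\begin{condition}[Sizes]\label{cond:size}
The numbers $K$ and $L\ge3$ are fixed, $r=o(d)$, and every width satisfies $N_l\to\infty$ and $N_l=o(d/\log d)$.
\end{condition}

The first layer alone has $N_1d\gg n$ weights, so the network is overparameterized.

\begin{condition}[Covariances]\label{cond:cov}
Let $\cC=\{\Sigma\succeq0:\tr\Sigma=d,\ \|\Sigma\|\le C_0\}$. We have $\Ss\in\cC$, and the nonzero eigenvalues of $\Ss$ are at least $1/C_0$.
\end{condition}

The target covariance may be any element of $\cC$. It need not commute with $\Ss$, and it may have variance in directions that never occur in training.

\begin{remark}
Equal traces correspond to normalizing the inputs, and some such condition is necessary. Suppose $\St=2\Ss$ and $r=\lfloor\sqrt d\rfloor$. With high probability, the rule $1\{|z|^2>3r/2\}$ and the constant rule $0$ give the same training labels, but opposite labels on nearly all target points. Some condition on $B$ is also necessary, since a teacher supported in $\ker\Ss$ is invisible in training.
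\end{remark}

\section{Asymptotics of Disagreement}

\begin{theorem}[Disagreement estimates target error]\label{thm:main}
Assume Conditions \ref{cond:size} and \ref{cond:cov}. There are sets $\cN_d\subseteq\{1,\dots,\lfloor\alpha d\rfloor\}$, omitting only $o(d)$ integers, with the following property. Let $n\in\cN_d$ and $\St\in\cC$. Let $f$ be any classifier trained on $\cS_n$, and let $h$ be an independently drawn random interpolator of $\cS_n$. Then
\[
\Dis_{\rm t}(f,h)-\Err_{\rm t}(f)\longrightarrow0\quad\text{in probability},
\]
uniformly in $n$, $\St$ and the training procedure for $f$. In particular, two random interpolators $h,h'$ of the same sample satisfy $\Dis_{\rm t}(h,h')-\Err_{\rm t}(h)\to0$ in probability.
\end{theorem}

The set $\cN_d$ depends on $g$, $\Ss$ and the architecture of $h$, but not on $\St$ or $f$. A sample size drawn uniformly from $[(1-\ep)\alpha d,\alpha d]$ lies in $\cN_d$ with probability tending to one, for any fixed $\ep\in(0,1)$. Any diverging number of fresh unlabeled target points suffices to estimate $\Dis_{\rm t}$.

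In this regime the teacher is generally not recovered, and the excess error stays bounded away from zero. The theorem does not say that $h$ is close to $\eta$. It says that no model trained on the sample can correlate differently with the two.

\paragraph{Theoretical innovations.}
We first show that the prior assigns the training labels nearly the same probability as the true model does, up to a factor $e^{o(d)}$. This gives calibration on the source. The main new step carries calibration to a singular target.

The same estimate shows that the trained first layer, averaged over teachers, is within $o(d)$ in relative entropy of a Gaussian matrix independent of the upper layers. We prove that such a network has tensors $H_k(h)$, \emph{not depending on the domain}, such that its $k$-th Hermite coefficient under $\normal(0,\Sigma)$ is asymptotically $(\Sigma^{1/2})^{\otimes k}H_k(h)$. This needs no smoothness of the upper layers.

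On each fixed degree, the shift therefore acts as a bounded linear map, which takes the place of a density ratio. High degrees are negligible because $O(d)$ labels cannot determine any direction of the first layer to high precision.

\section{When Does Disagreement-on-the-Line Hold?}

\subsection{Same slope and same intercept}

\begin{corollary}[The two plots coincide]\label{cor:same}
Assume Conditions \ref{cond:size} and \ref{cond:cov}, and let $\St\in\cC$. Let $h_1,h_2$ be independently drawn random interpolators of $\cS_{n_1}$ and $\cS_{n_2}$, possibly with different architectures. Suppose that $n_1\le n_2$ and that $n_2\in\cN_d$ for the architecture of $h_2$. Then
\[
\big(\Dis_{\rm s}(h_1,h_2),\Dis_{\rm t}(h_1,h_2)\big)=\big(\Err_{\rm s}(h_1),\Err_{\rm t}(h_1)\big)+o_P(1).
\]
\end{corollary}

This is Theorem \ref{thm:main} with $f=h_1$, applied to both domains. Consider a finite family of such networks on nested samples, each with sample size in its own $\cN_d$ and each trained twice. Every disagreement point is then asymptotically an error point, and conversely. Thus the errors lie on a line exactly when the disagreements lie on the \emph{same} line.

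For the next family of shifts the line can be computed. The shift attenuates the input and adds noise in new directions. The result also covers networks trained on independent samples.

\begin{corollary}[An exact line]\label{cor:line}
Assume Conditions \ref{cond:size} and \ref{cond:cov}. Let $y=\sign(\beta^\top x/\sqrt d+\ep)$, where $\beta\sim\normal(0,I_d)$ and $\ep\sim\normal(0,\sigma_\ep^2)$. Let $\St=a\Ss+(1-a)\Sigma_\perp$, where $a\in[0,1]$, $\Sigma_\perp\in\cC$ and $\Sigma_\perp\Ss=0$. Let $h_1,h_2$ be independently drawn random interpolators of two fixed subsets of the data, which may overlap in any way. Suppose each subset has size in $\cN_d$ for its architecture. Then
\begin{align*}
\cos\big(\pi\,\Dis_{\rm t}(h_1,h_2)\big)&=a\cos\big(\pi\,\Dis_{\rm s}(h_1,h_2)\big)+o_P(1),\\
\cos\big(\pi\,\Err_{\rm t}(h_1)\big)&=a\cos\big(\pi\,\Err_{\rm s}(h_1)\big)+o_P(1).
\end{align*}
\end{corollary}

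The cosine plays the role of the probit scale used in experiments. The line does not depend on the depth, the widths, the sample sizes or the noise level.

\subsection{Arbitrary target distributions}\label{sec:any}

Now let $\cD_{\rm t}$ be any probability law on the sphere of radius $\sqrt d$. It may be discrete, have a nonzero mean, or be supported on a low-dimensional set. Define
\[
\chi(\cD_{\rm t})=\E\,(x^\top x'/d)^2,\qquad x,x'\sim\cD_{\rm t}\text{ independent}.
\]
The reciprocal of $\chi$ is an effective rank of the second moment matrix of the target.

\begin{theorem}[The exact limit of the method]\label{thm:any}
Assume Conditions \ref{cond:size} and \ref{cond:cov}, and suppose every eigenspace of $\Ss$ has dimension at least $d/C_0$. Let $n\in\cN_d$, $f$ and $h$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(i)] The average prediction matches the Bayes prediction at every point:
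\[
\sup_{|x|=\sqrt d}\E\,\big|\E[h(x)\mid\cS_n]-\E[\eta(x)\mid\cS_n]\big|^2\to0 .
\]
Hence $\E[\Dis_{\rm t}(f,h)\mid\cS_n,f]-\E[\Err_{\rm t}(f)\mid\cS_n,f]\to0$ in $L^2$, for every target.
\item[(ii)] If $\chi(\cD_{\rm t})\to0$, then $\Dis_{\rm t}(f,h)-\Err_{\rm t}(f)\to0$ in probability.
\item[(iii)] Suppose $\chi(\cD_{\rm t})\not\to0$. There are two fixed maps $g$ and a constant classifier $f$ such that no estimator based on $(\cS_n,\Ss,\cD_{\rm t})$ is consistent for $\Err_{\rm t}(f)$ under both maps.
\end{enumerate}
\end{theorem}

By (i), averaging the disagreement over many interpolators recovers the posterior mean of the target error. This is the best estimate in mean square, even for someone who knows $g$. By (ii) and (iii), one interpolator suffices on every target for which some estimator is consistent for all teachers.

\subsection{Frozen features}

Consider ReLU random features with a Gaussian readout. At infinite width this model is the centered Gaussian process $F$ with covariance $\E_w[\sigma(w^\top x)\sigma(w^\top x')]/d$, where $w\sim\normal(0,I_d)$. We train it by the same rule, conditioning the classifier $\sign F$ on zero training error.

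\begin{proposition}[Failure without feature learning]\label{prop:frozen}
Let $d$ be even. Let $\Ss$ and $\St$ be twice the projections onto the first and last $d/2$ coordinates. Let $y=\sign(\beta^\top x/\sqrt d-t_0)$, where $\beta\sim\normal(0,I_d)$ and $t_0$ is the upper quartile of $\normal(0,1)$. For every $\delta>0$ there is $\alpha_0$ such that, if $\alpha_0d\le n=O(d)$, two independently trained copies $f,f'$ of this model satisfy
\[
\limsup_{d\to\infty}\E\,\Dis_{\rm t}(f,f')\le\delta,\qquad \liminf_{d\to\infty}\E\,\Err_{\rm t}(f)\ge\tfrac14-\delta .
\]
\end{proposition}

These data satisfy our conditions, so Theorem \ref{thm:main} applies to deep interpolators on the same problem. The contrast is consistent with the experiments of \cite{BJRK22} and the intercept gap in \cite{LMHDH23}. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Is target disagreement a consistent estimate of target error for every teacher?}\label{tab}
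\vspace{4pt}
\begin{tabular}{lll}
\toprule
Model & Target & Answer\\
\midrule
Deep interpolator & Gaussian, $\St\in\cC$ & Yes (Theorem \ref{thm:main})\\
Deep interpolator & On the sphere, $\chi\to0$ & Yes (Theorem \ref{thm:any})\\
Deep interpolator & On the sphere, $\chi\not\to0$ & No estimator is (Theorem \ref{thm:any})\\
Frozen features & Gaussian, $\St\in\cC$ & No (Proposition \ref{prop:frozen})\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For deep random interpolators in the proportional regime, disagreement estimates error on domains that are singular with respect to the training distribution. For sources with large eigenspaces, it does so on every target on the sphere for which the task is possible.

The results have limits. The evaluated model may be trained in any way, but the reference network must be a random interpolator. We do not show that gradient descent produces one, or that one can be sampled efficiently. We give no convergence rate, and we exclude $o(d)$ sample sizes. Non-Gaussian sources and widths proportional to $d$ remain open.

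{\small
\begin{thebibliography}{LMHDH23}
\bibitem[B+24]{B+24} G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. arXiv:2402.06323, 2024.
\bibitem[Bar98]{Bar98} A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. \emph{Bayesian Statistics 6}, 1998.
\bibitem[BJRK22]{BJRK22} C. Baek, Y. Jiang, A. Raghunathan, J. Z. Kolter. Agreement-on-the-line: predicting the performance of neural networks under distribution shift. \emph{NeurIPS}, 2022.
\bibitem[BRK25]{BRK25} C. Baek, A. Raghunathan, J. Z. Kolter. Theory of agreement-on-the-line in linear models and Gaussian data. \emph{AISTATS}, 2025.
\bibitem[C+23]{C+23} P. Chiang et al. Loss landscapes are all you need. \emph{ICLR}, 2023.
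\bibitem[DMN21]{DMN21} A. De, E. Mossel, J. Neeman. Robust testing of low dimensional functions. \emph{STOC}, 2021.
\bibitem[E+26]{E+26} E. Eaton et al. Model agreement via anchoring. arXiv:2602.23360, 2026.
\bibitem[EK10]{EK10} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem[GBLNS22]{GBLNS22} S. Garg, S. Balakrishnan, Z. Lipton, B. Neyshabur, H. Sedghi. Leveraging unlabeled data to predict out-of-distribution performance. \emph{ICLR}, 2022.
\bibitem[H+24]{H+24} I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. \emph{NeurIPS}, 2024.
\bibitem[HMT11]{HMT11} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem[JM19]{JM19} T. Jiang, Y. Ma. Distances between random orthogonal matrices and independent normals. \emph{Trans. Amer. Math. Soc.} 372, 2019.
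\bibitem[JNBK22]{JNBK22} Y. Jiang, V. Nagarajan, C. Baek, J. Z. Kolter. Assessing generalization of SGD via disagreement. \emph{ICLR}, 2022.
\bibitem[KG22]{KG22} A. Kirsch, Y. Gal. A note on ``Assessing generalization of SGD via disagreement''. \emph{TMLR}, 2022.
\bibitem[KKGKR22]{KKGKR22} M. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS} 119, 2022.
\bibitem[LLPS93]{LLPS93} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem[LMHDH23]{LMHDH23} D. Lee, B. Moniri, X. Huang, E. Dobriban, H. Hassani. Demystifying disagreement-on-the-line in high dimensions. arXiv:2301.13371, 2023.
\bibitem[M+21]{M+21} J. Miller et al. Accuracy on the line. \emph{ICML}, 2021.
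\bibitem[Mon08]{Mon08} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecomm.} 19, 2008.
\bibitem[MW26]{MW26} S. Madhow, Y.-X. Wang. ``Deep lifts'': neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
\bibitem[NB20]{NB20} P. Nakkiran, Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.
\bibitem[Nik26]{Nik26} N. Nikolaou. What interpolators store and what they express. arXiv:2611.23630, 2026.
\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem[VCL19]{VCL19} G. Valle-P\'erez, C. Camargo, A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. \emph{ICLR}, 2019.
\bibitem[YL26]{YL26} H. Ye, H. Li. Multicalibration boosting: theory, convergence, and transferability. arXiv:2605.24364, 2026.
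\bibitem[ZK16]{ZK16} L. Zdeborov\'a, F. Krzakala. Statistical physics of inference: thresholds and algorithms. \emph{Adv. Phys.} 65, 2016.
\end{thebibliography}
}

\appendix

\section{Technical Tools}

All objects may depend on $d$. We prove limits along arbitrary sequences of admissible choices, so the limits are uniform over those choices. Matrix norms are operator norms unless marked otherwise, and tensor norms are Euclidean. The standard Gaussian law in any dimension is denoted by $\gamma$.

\subsection{Standard Facts}

\begin{enumerate}
\item[(F1)] For laws $P,Q$ and an event $A$, we have $P(A)\le(\KL(P\|Q)+\log2)/\log(1/Q(A))$.

\item[(F2)] A random vector $U$ can be coupled with $U^\circ\sim\gamma$ so that $\E|U-U^\circ|^2\le2\KL({\rm law}(U)\|\gamma)$ \cite{Tal96}.

\item[(F3)] Let $U\in\R^{m\times d}$ be standard Gaussian, with $m=o(d)$, and let $\Sigma\in\cC$. Then $\Prob(\|U\|>\sqrt d+\sqrt m+t)\le e^{-t^2/2}$ and $\|U\Sigma U^\top/d-I\|=o_P(1)$. For large $d$,
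\begin{equation}\label{eq:smin}
\Prob\big(\lambda_{\min}(U\Sigma U^\top/d)\le t\big)\le(Ct)^{cd},\qquad t>0,
\end{equation}
where $c,C$ depend only on $C_0$. Indeed, $\Sigma$ has $d'\ge d/(2C_0)$ eigenvalues that are at least $1/2$. For $d'\ge\max(2m,8)$, an $m\times d'$ Gaussian matrix satisfies $\Prob(s_{\min}\le t\sqrt{d'})\le(6t)^{d'/2}$ \cite[Proposition 10.4]{HMT11}. In particular, each fixed moment of $\|(U\Sigma U^\top/d)^{-1}\|$ is bounded for large $d$.

\item[(F4)] If $pq=o(d)$, a $p\times q$ block of a Haar orthogonal $d\times d$ matrix is within $o(1)$ in total variation of a matrix with i.i.d.\ $\normal(0,1/d)$ entries \cite{JM19}.
\end{enumerate}

\subsection{Hermite Tensors}

For $F\in L^2(\gamma;\R^K)$ on $\R^m$, its $k$-th Hermite tensor is
\[
F_k=\frac1{\sqrt{k!}}\nabla_v^k\,\E_{\xi\sim\gamma}F(v+\xi)\Big|_{v=0}\in(\R^m)^{\otimes k}\otimes\R^K .
\]
It is symmetric in its first $k$ indices, on which tensor powers of matrices act. The map $F\mapsto(F_k)_{k\ge0}$ is an isometry. For a function $u$ on $\R^d$, let $u_k^\Sigma$ be the $k$-th Hermite tensor of $\xi\mapsto u(\Sigma^{1/2}\xi)$. Then $\ip{u}{u'}_\Sigma=\sum_k\ip{u_k^\Sigma}{u_k'^\Sigma}$.

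Suppose $u(x)=G(Ux/\sqrt d)$ and $u'(x)=G'(U'x/\sqrt d)$. Put
\begin{equation}\label{eq:R}
\Gamma=U\Sigma U^\top/d,\qquad \Gamma'=U'\Sigma U'^\top/d,\qquad R=\Gamma^{-1/2}(U\Sigma U'^\top/d)\Gamma'^{-1/2}.
\end{equation}
The singular values $1\ge\varrho_1\ge\varrho_2\ge\cdots$ of $R$ are the canonical correlations of $Ux$ and $U'x$. Mehler's formula reads $\ip{u_k^\Sigma}{u_k'^\Sigma}=\ip{(G\circ\Gamma^{1/2})_k}{R^{\otimes k}(G'\circ\Gamma'^{1/2})_k}$. Hence
\begin{equation}\label{eq:mehler}
\Big|\sum_{k>p}\ip{u_k^\Sigma}{u_k'^\Sigma}\Big|\le\varrho_1^{p+1}\|u\|_\Sigma\|u'\|_\Sigma .
\end{equation}
For $p=0$ this is the maximal correlation inequality, valid for any two jointly Gaussian vectors.

\subsection{Correlation with Functions of the Sample}

Let $\cS$ be the training sample. For a random element $u$ of a separable Hilbert space, define
\[
[u]=\E\sup_{\|v\|\le1}\E\big[\min(1,|\ip uv|)\,\big|\,\cS\big].
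\]
A \emph{replica} $u'$ is a conditionally independent copy of $u$ given $\cS$. We use three properties.

\begin{enumerate}
\item[(N1)] $[u+w]\le[u]+[w]$ and $[u]\le\E\min(1,\|u\|)$. Also $[Tu]\le\max(1,\|T\|)[u]$ for every deterministic linear map $T$.
\item[(N2)] If $\|v\|\le1$ and $v$ is conditionally independent of $u$ given $\cS$, then $\E\min(1,|\ip uv|)\le[u]$.
\item[(N3)] If $u$ is bounded, then $[u]\le(\E\ip{u}{u'}^2)^{1/4}$. If $\|u\|=O_P(1)$ and $\ip{u}{u'}=o_P(1)$, then $[u]\to0$.
\end{enumerate}

The first two are immediate. For (N3), the operator norm of $\E[u\otimes u\mid\cS]$ is at most its Hilbert--Schmidt norm, whose square is $\E[\ip{u}{u'}^2\mid\cS]$. Jensen's inequality gives the first claim. Applying it to $u1\{\|u\|\le C\}$ and letting $C\to\infty$ gives the second.

\section{Proofs}

\subsection{Hermite Tensors of a Trained Network}

\begin{definition}
A random function $u(x)=G(Ux/\sqrt d)$, with $U\in\R^{m\times d}$, $m=o(d)$ and $|G|\le2$, is \emph{typical} if it can be coupled with a matrix $U^\circ\sim\gamma$, independent of $G$, so that $\|U-U^\circ\|_F=o_P(\sqrt d)$. For such $u$ we set
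\[
H_k(u)=(U^\top/\sqrt d)^{\otimes k}G_k .
\]
A random matrix with $o(d)$ rows and $d$ columns is \emph{$A$-spread} if, conditionally on an event of probability tending to one, its law has relative entropy at most $Ad$ with respect to $\gamma$.
\end{definition}

\begin{lemma}\label{lem:hermite}
Let $u$ be typical and $\Sigma\in\cC$. Then $\|U\|\le2\sqrt d$ with probability tending to one, and $\|\Gamma-I\|=o_P(1)$. For each fixed $k\ge0$,
\[
\big\|u_k^\Sigma-(\Sigma^{1/2})^{\otimes k}H_k(u)\big\|=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $\Gamma^\circ=U^\circ\Sigma U^{\circ\top}/d$. The coupling and (F3) give the bound on $\|U\|$ and
\begin{equation}\label{eq:frob}
\|\Gamma-\Gamma^\circ\|_F\le C_0(\|U\|+\|U^\circ\|)\|U-U^\circ\|_F/d=o_P(1).
\end{equation}
Hence $\|\Gamma-I\|=o_P(1)$. For $\Theta\succ0$, define
\[
\Psi_k(\Theta)=\frac1{\sqrt{k!}}\nabla^k_v\,\E_{z\sim\normal(0,\Theta)}G(v+z)\Big|_{v=0}.
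\]
Then $\Psi_k(I)=G_k$ and $u_k^\Sigma=(\Sigma^{1/2}U^\top/\sqrt d)^{\otimes k}\Psi_k(\Gamma)$. It suffices to show that $\|\Psi_k(\Gamma)-\Psi_k(I)\|=o_P(1)$.

The tensor $(\Theta^{1/2})^{\otimes k}\Psi_k(\Theta)$ is a Hermite tensor of a function bounded by $2$. Thus $\|\Psi_k(\Theta)\|\le2\|\Theta^{-1}\|^{k/2}$, and the same bound holds for the derivative at any $v$. By the heat equation, the derivative of $\Psi_k$ in a symmetric direction $E$ is $\frac12\sqrt{(k+1)(k+2)}$ times the contraction of $\Psi_{k+2}$ with $E$. This bounds the \emph{Hilbert--Schmidt} norm of the derivative:
\begin{equation}\label{eq:hs}
\|D\Psi_k(\Theta)\|_{\rm HS}\le C_k\|\Theta^{-1}\|^{(k+2)/2}.
\end{equation}
So $\Psi_k$ is Lipschitz in Frobenius norm on the convex set $\{\Theta\succeq I/2\}$. By \eqref{eq:frob}, we may replace $\Gamma$ with $\Gamma^\circ$. We condition on $G$ from now on. The bounds below are uniform in $G$.

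\emph{Variance.} The derivative of $U^\circ\mapsto\Gamma^\circ$ has operator norm at most $2C_0\|U^\circ\|/d$. Apply the Gaussian Poincar\'e inequality to each entry of $\Psi_k(\Gamma^\circ)$ and sum. By \eqref{eq:hs} and (F3),
\[
\E\|\Psi_k(\Gamma^\circ)-\E\Psi_k(\Gamma^\circ)\|^2\le Cd^{-2}\,\E\big[\|(\Gamma^\circ)^{-1}\|^{k+2}\|U^\circ\|^2\big]=O(1/d).
\]
The inequality applies because the map and its derivative are square integrable, and the map is smooth off the algebraic set $\{\det\Gamma^\circ=0\}$, which has codimension at least two.

\emph{Mean.} Let $x\sim\normal(0,\Sigma)$ and $t_x=|x|^2/d$. Given $x$, the vector $U^\circ x/\sqrt d$ has law $\normal(0,t_xI)$. Averaging $G(v+U^\circ x/\sqrt d)$ in both orders and differentiating in $v$ gives $\E\Psi_k(\Gamma^\circ)=\E\Psi_k(t_xI)$. On $\{t_x\ge1/2\}$ we have
\[
\|\Psi_k(t_xI)-\Psi_k(I)\|\le C\sqrt m\,|t_x-1|,
\]
whose mean is $O(\sqrt{m/d})$. The complement has vanishing probability, and $t_x$ has bounded negative moments by \eqref{eq:smin}. Therefore $\|\E\Psi_k(\Gamma^\circ)-\Psi_k(I)\|\to0$.
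\end{proof}

\begin{lemma}\label{lem:spread}
Let $\Sigma\in\cC$.
\begin{enumerate}
\item[(a)] If $U$ is $A$-spread, then $\limsup_d\Prob(\lambda_{\min}(U\Sigma U^\top/d)\le t)\le CA/\log(1/t)$ for $0<t\le c$.
\item[(b)] Let $u,u'$ be typical, and suppose the matrix obtained by stacking $U$ and $U'$ is $A$-spread. In the notation of \eqref{eq:R}, for fixed $\ell\ge1$ and $s>0$,
\[
\lim_{p\to\infty}\limsup_d\E\varrho_1^p=0,\qquad \limsup_d\Prob(\varrho_\ell>s)\le\frac{CA}{\ell s^2}.
\]
\end{enumerate}
The constants and the rate in $p$ depend only on $A$ and $C_0$.
\end{lemma}

\begin{proof}
Part (a) follows from (F1) and \eqref{eq:smin}. In (b), $1-\varrho_1$ is the least eigenvalue of $\left(\begin{smallmatrix}I&R\\R^\top&I\end{smallmatrix}\right)$. It is at least the eigenvalue in (a) for the stacked matrix, divided by $\max(\|\Gamma\|,\|\Gamma'\|)=1+o_P(1)$. This proves the first limit.

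For the second claim, let $R_0=U\Sigma U'^\top/d$, so that $\|R-R_0\|=o_P(1)$. Suppose first that $U,U'$ are independent standard Gaussians, and fix $U'$ with $\|U'\|\le2\sqrt d$. The sum of the top $\ell$ singular values of $R_0$ has mean $o(1)$ and is $2C_0\sqrt{\ell/d}$-Lipschitz in $U$. By Gaussian concentration, the event
\[
\{s_\ell(R_0)>s/2,\ \|U'\|\le2\sqrt d\}
\]
has $\gamma$-probability at most $e^{-c\ell s^2d}$ for large $d$. Now apply (F1).
\end{proof}

\subsection{The Prior Nearly Matches Every Teacher}

Let $\bar n=\lfloor\alpha d\rfloor+2$, $X=(x_1,\dots,x_{\bar n})$ and $Y=(y_1,\dots,y_{\bar n})$. Let $Q(\cdot\mid X)$ be the law of $Y$ under \eqref{eq:data}, averaged over $B$. Let $P(\cdot\mid X)$ be the law of the labels predicted by a network drawn from the prior. Write $\cK_n(X)$ for the relative entropy of the first $n$ labels under $Q$ with respect to $P$. It is nondecreasing in $n$.

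\begin{proposition}\label{prop:red}
There are events $\cE$, determined by $X$, such that $\Prob(\cE)\to1$ and $\E[\cK_{\bar n}(X)1_\cE]=o(d)$. On $\cE$, we have $P(Y\mid X)>0$ for all $Y$.
\end{proposition}

We first reduce to finitely many smooth teachers. We then show that a few neurons can simulate independent label noise.

\begin{lemma}\label{lem:reduce}
For every $\delta>0$ there are $r'$, $T$ and a finite family of continuous, strictly positive maps $\tilde g:[-T,T]^{r'}\to\cP_K$ with the following property. Extend each map to $\R^{r'}$ by clipping the coordinates to $[-T,T]$, and let $\tilde Q$ be its label law under \eqref{eq:data}. For large $d$, some member of the family satisfies
\[
\E\,\KL\big(Q(\cdot\mid X)\,\|\,\tilde Q(\cdot\mid X)\big)\le\delta\bar n .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth approximation.} For $k\ge1$, unfold $g_k$ along its first index into a matrix $\mathbf g_k$ with $r$ rows. The matrix $M=\sum_{k\ge1}\mathbf g_k\mathbf g_k^\top$ has trace at most one. Let the rows of $V\in\R^{r'\times r}$ be its top $r'$ eigenvectors, adding unused rows to $B$ if $r<r'$. With $J=V^\top V$ we have $\|(I-J)M(I-J)\|\le1/r'$. For $\rho\in(0,1)$ and independent standard Gaussian vectors $\xi,\xi'$, let
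\[
\bar g(v)=\E\,g\big(V^\top(\rho v+\sqrt{1-\rho^2}\,\xi)+(I-J)\xi'\big).
\]
This map is $(1-\rho^2)^{-1/2}$-Lipschitz. The difference $\Delta(z)=g(z)-\bar g(Vz)$ has Hermite tensors $\Delta_k=(I-\rho^kJ^{\otimes k})g_k$. In particular $\Delta_0=0$ and $\|\Delta_k\|\le1$.

\emph{Step 2: the difference cannot be learned.} Let $Z$ be any random variable with $I(B;Z)\le\bar n\log K$. Let $B'$ be a conditionally independent copy of $B$ given $Z$. Put $u(x)=\Delta(Bx/\sqrt d)$ and $u'(x)=\Delta(B'x/\sqrt d)$. Both functions are typical. The pair $(B,B')$ has relative entropy $I(B;B')\le\bar n\log K$ with respect to $\gamma$, so it is spread. By Lemma \ref{lem:hermite} and \eqref{eq:mehler}, with $\Sigma=\Ss$,
\[
|\ip{u}{u'}_{\rm s}|\le\sum_{k=1}^p|\ip{\Delta_k}{R^{\otimes k}\Delta_k}|+4\varrho_1^p+o_P(1).
\]
Suppose $\varrho_\ell\le s$, and let $R_1$ be the truncation of $R$ to its top $\ell$ singular values. Then $\|R^{\otimes k}-R_1^{\otimes k}\|\le ks$. Also
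\[
I-J^{\otimes k}=\sum_{i=1}^kJ^{\otimes(i-1)}\otimes(I-J)\otimes I^{\otimes(k-i)},
\]
and $\|R_1(I-J)\mathbf g_k\|_F^2\le\tr\big(R_1(I-J)M(I-J)R_1^\top\big)\le\ell/r'$. Since $g_k$ is symmetric, these bounds give
\[
|\ip{\Delta_k}{R^{\otimes k}\Delta_k}|\le k\big(s+1-\rho+\sqrt{\ell/r'}\big).
\]
The variable $\ip{u}{u'}_{\rm s}$ is bounded and has mean $\E\|\E[u\mid Z]\|_{\rm s}^2$. Thus
\[
\E\|\E[u\mid Z]\|_{\rm s}^2\le4\E\varrho_1^p+4\Prob(\varrho_\ell>s)+p^2\big(s+1-\rho+\sqrt{\ell/r'}\big)+o(1).
\]
Choose $p$, then $s$ and $\rho$, then $\ell$, then $r'$. By Lemma \ref{lem:spread}, the right side can be made arbitrarily small, with choices that do not depend on $g$ or $Z$.

\emph{Step 3: a finite family.} Fix $\ep\in(0,1)$. By Chebyshev's inequality, $\Prob(|VBx/\sqrt d|_\infty>T)\le r'/T^2$. The Lipschitz maps from Step 1 have finite uniform nets on $[-T,T]^{r'}$. Take $T$ large and a fine net, and mix each member of the net with weight $\ep$ on the uniform law. This gives a finite family. For large $d$, some member $\tilde g\ge\ep/K$ is such that $\tilde\eta(x)=\tilde g(VBx/\sqrt d)$ satisfies
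\begin{equation}\label{eq:unlearn}
\E\,\E_{x\sim\cD_{\rm s}}\big|\E[\eta(x)-\tilde\eta(x)\mid Z]\big|_1\le3\ep
\end{equation}
for every $Z$ as in Step 2.

\emph{Step 4: replacing labels one at a time.} Let $Y^{(i)}$ have its first $i$ labels drawn from $\eta$ and the others from $\tilde\eta$, with the same $B$. Put
\[
D_i=-H(Y^{(i)}\mid X)-\E\log\tilde Q(Y^{(i)}\mid X).
\]
Then $D_0=0$ because $VB$ is standard Gaussian, and $D_{\bar n}$ is the quantity to be bounded.

To compare $D_i$ with $D_{i-1}$, let $Z$ consist of all labeled points except the $i$-th. The pair $(B,Z)$ has the same law in both cases, and $I(B;Z)\le\bar n\log K$. Given $(Z,x_i)$, the $i$-th label has law $q=\E[\eta(x_i)\mid Z,x_i]$ in one case and $\tilde q=\E[\tilde\eta(x_i)\mid Z,x_i]$ in the other. Therefore
\[
D_i-D_{i-1}=\E[H(\tilde q)-H(q)]+\E\sum_c(q_c-\tilde q_c)\log\frac1{\tilde Q(c\mid x_i,Z)} .
\]
We have $\tilde Q(c\mid x_i,Z)\ge\ep/K$. By \eqref{eq:unlearn}, the increment is at most $\omega(3\ep)+3\ep\log(K/\ep)$, where $\omega$ is a concave modulus of continuity of entropy on $\cP_K$. This is below $\delta$ for small $\ep$.
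\end{proof}

\begin{lemma}\label{lem:parity}
There is $k=k(\alpha,C_0)$ such that the following holds. Let $w_1,\dots,w_{2k}$ be i.i.d.\ $\normal(0,I_d)$. With probability tending to one over $X$, uniformly in $s\in\{\pm1\}^{\bar n}$,
\[
\Prob_w\Big(\prod_{j\le2k}\sign(w_j^\top x_i)=s_i\ \text{ and }\ \min_j\frac{|w_j^\top x_i|}{\sqrt d}\ge d^{-2}\ \text{ for all }i\Big)\ge(1-o(1))2^{-\bar n}.
\]
\end{lemma}

\begin{proof}
Take $k\ge3$. Let $\mu$ be the law, given $X$, of the pattern $(\prod_{j\le k}\sign(w_j^\top x_i))_i$. Computing the probability that two independent patterns coincide gives
\begin{equation}\label{eq:collision}
\E\Big[2^{\bar n}\sum_s\mu(s)^2\Big]=\E(1+\vartheta)^{\bar n},\qquad \vartheta=\E_{x\sim\cD_{\rm s}}\prod_{j\le2k}\sign(w_j^\top x).
\end{equation}
Let $U$ have rows $w_1,\dots,w_{2k}$, and put $\Gamma=U\Ss U^\top/d$ and $t^2=\sum_{i\ne j}\Gamma_{ij}^2$. By (F3), there is $\Lambda$, not depending on $k$, such that
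\[
\mathcal G=\{\lambda_{\min}(\Gamma)\ge1/\Lambda,\ \|U\|^2\le\Lambda d\}
\]
has probability at least $1-4^{-\bar n}$ for large $d$. Its complement contributes $o(1)$ to \eqref{eq:collision}. We work on $\mathcal G$, with constants that do not depend on $k$.

Choose six rows of $\Gamma$ whose squared off-diagonal entries sum to at most $\zeta^2=3t^2/k$, and suppose $\zeta\le1$. Condition $z\sim\normal(0,\Gamma)$ on the other coordinates. The six chosen coordinates are then Gaussian. Their mean is a centered Gaussian vector with second moment at most $\Lambda\zeta^2$. Their covariance has spectrum in $[1/\Lambda,C_0\Lambda]$ and off-diagonal entries $O(\zeta)$.

Regard the expected product of the six signs as a function of the means and off-diagonal covariances. At zero it vanishes together with its derivatives of order at most two. Indeed, such a derivative involves at most four coordinates and leaves an independent symmetric sign. The function is also bounded by one, so Taylor's theorem gives $|\vartheta|\le C\zeta^3$. Including the trivial case $\zeta>1$, we get $|\vartheta|\le C\min(t^2/k,t^3)$.

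Let $\Pi_j$ project onto the span of $\Ss w_1,\dots,\Ss w_{j-1}$. Then $\Xi=\sum_j|\Pi_jw_j|^2$ is chi-square with $k(2k-1)$ degrees of freedom. On $\mathcal G$ we have $dt^2\le2C_0^2\Lambda\Xi$, and so
\[
\bar n|\vartheta|\le C'\min\big(\Xi/k,\ d^{-1/2}\Xi^{3/2}\big).
\]
Fix $k\ge4C'$. By dominated convergence, \eqref{eq:collision} is at most $1+o(1)$. Since $2^{\bar n}\sum_s\mu(s)^2\ge1$, this variable tends to one in probability.

Let $\mu_0\le\mu$ be the restriction to the event that $w_1,\dots,w_k$ satisfy the margin condition. With probability tending to one, all $|x_i|^2\ge d/2$, and then $\mu_0$ has mass $m_0=1-O(1/d)$. Under the uniform law on the group $\{\pm1\}^{\bar n}$, the density $\varphi=2^{\bar n}\mu_0$ has mean $m_0$ and variance $o_P(1)$. The probability in the lemma equals $2^{-\bar n}(\varphi*\varphi)(s)$. By Cauchy--Schwarz, $(\varphi*\varphi)(s)\ge m_0^2-{\rm Var}(\varphi)$.
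\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
Fix $\delta>0$ and a map $\tilde g$ from Lemma \ref{lem:reduce}. We show that, with probability tending to one over $X$,
\begin{equation}\label{eq:dominate}
P(Y\mid X)\ge e^{-\delta\bar n-o(d)}\tilde Q(Y\mid X)\quad\text{for all }Y.
\end{equation}
The family is finite, so we can intersect these events over its members. With Lemma \ref{lem:reduce}, this gives $\E[\cK_{\bar n}1_\cE]\le2\delta\bar n+o(d)$. Letting $\delta\to0$ slowly then proves the proposition.

\emph{An ideal classifier.} Choose $\tau=2^{-\nu}$ so small that $\tilde g_c-3\tau\ge e^{-\delta}\tilde g_c$ everywhere. Use $r'$ rows of $W$ to form a signal $v\in\R^{r'}$, consisting of the corresponding entries of $Wx/\sqrt d$. Use $\nu$ further groups of $2k$ rows to form $\nu$ parities as in Lemma \ref{lem:parity}. Read these as the binary digits of a number $\theta\in\{0,\tau,\dots,1-\tau\}$. With $F_c=\tilde g_1+\dots+\tilde g_c$, define scores
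\[
\ell_c=\min\big(\theta-F_{c-1}(v),\ F_c(v)-\theta\big).
\]
If $\theta\in[F_{c-1}(v)+\tau,F_c(v)-\tau]$, then $\ell_c\ge\tau$ and all other scores are at most $-\tau$. For uniform $\theta$, this has probability at least $\tilde g_c(v)-3\tau$.

The groups of rows are independent. By Lemma \ref{lem:parity}, the probability over $W$ that every $x_i$ receives label $y_i$ in this way, with all parity margins at least $d^{-2}$, is at least
\begin{equation}\label{eq:ideal}
2^{-\nu}e^{-\delta\bar n}\tilde Q(Y\mid X).
\end{equation}

\emph{Implementation.} Let $\ep_d=d^{-2}$. In the first two layers, use one neuron per layer for each selected row to compute
\[
\sigma\big(2T\ep_d-\ep_d\sigma(v_j+T)\big)=\ep_d(T-\clip v_j),\qquad \sigma\big(\ep_d-\sigma(z)\big)=\ep_d1\{z<0\}.
\]
The first formula is for signal coordinates. The second is for parity coordinates $z$, and holds when $|z|\ge\ep_d$.

The scores are continuous functions of the clipped signal and these bits, on a fixed compact set. A fixed one-hidden-layer ReLU network approximates them within $\tau/2$ \cite{LLPS93}. Place its hidden layer in layer three, copy its activations through layers $4,\dots,L$, and multiply its biases by $\ep_d$. By homogeneity, the output is $\ep_d$ times the approximate scores. The correct class wins by at least $\tau\ep_d$. Only $O(1)$ neurons are used, so they fit for large $d$.

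\emph{Prior mass.} The construction prescribes the biases of the selected neurons and their incoming weights in layers $2,\dots,L+1$. Weights from unselected neurons are set to zero. These are $O(N)$ parameters, where $N=\max_lN_l$, and their squares sum to $O(N)$. All other parameters, including $W$, are free.

Suppose the free parameters and the norms $|x_i|$ are at most $d$ in absolute value. Then the outputs on the training points are $d^{C}$-Lipschitz in the prescribed parameters near their specified values, in the maximum norm. It suffices to match those values within $d^{-C-3}$. This event is independent of the free parameters and has prior probability at least $e^{-O(N\log d)}=e^{-o(d)}$.

Finally, some free parameter exceeds $d$ with probability at most $Cd^2e^{-d^2/2}$. This is negligible compared with \eqref{eq:ideal}, which is at least $e^{-O(d)}$. We obtain \eqref{eq:dominate}.
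\end{proof}

\subsection{Consequences on the Source Domain}

Let $h$ be a random interpolator of $\cS_n$, and let $u=h-\eta$. Primes denote replicas given $\cS_n$. The functions $h,h',\eta,\eta'$ are conditionally independent given $\cS_n$.

\begin{lemma}\label{lem:source}
We have $\sum_{n\le\alpha d}\E\ip{u}{u'}_{\rm s}^2=o(d)$.
\end{lemma}

\begin{proof}
Let $p(x)=\E[h(x)\mid\cS_n]$ and $p^{(2)}(x,x')=\E[h(x)\otimes h(x')\mid\cS_n]$. Define $q$ and $q^{(2)}$ in the same way from $\eta$. The quantity $\E[\ip{u}{u'}_{\rm s}^2\mid\cS_n]$ is the squared $L^2(\cD_{\rm s}\otimes\cD_{\rm s})$ norm of
\begin{equation}\label{eq:kernel}
\E[u\otimes u\mid\cS_n]=(p^{(2)}-q^{(2)})+2(q^{(2)}-q\otimes q)+(q-p)\otimes q+q\otimes(q-p).
\end{equation}
At $(x_{n+1},x_{n+2})$, the matrices $p^{(2)}$ and $q^{(2)}$ are the predictive laws of the next two labels under $P$ and $Q$. By the chain rule, $\E[\KL(q^{(2)}\|p^{(2)})\mid X]=\cK_{n+2}(X)-\cK_n(X)$ on $\cE$. Pinsker's inequality gives
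\[
\sum_n\E|p^{(2)}-q^{(2)}|_1^2\le4\E[\cK_{\bar n}1_\cE]+4\bar n\,\Prob(\cE^c)=o(d).
\]
Taking marginals gives the same bound for $p-q$.

Next let $e_n=H(y_{n+1}\mid x_{n+1},\cS_n)$. Then
\[
\E\,\KL(q^{(2)}\|q\otimes q)=I(y_{n+1};y_{n+2}\mid x_{n+1},x_{n+2},\cS_n)=e_n-e_{n+1}.
\]
Hence $\sum_n\E|q^{(2)}-q\otimes q|_1^2\le2\log K$. Substituting into \eqref{eq:kernel} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:typical}
For $n\le\alpha d$, both $h$ and $\eta$ are typical. The matrix obtained by stacking $W,W',B,B'$ is $A$-spread, with $A$ depending only on $\alpha$ and $K$.
\end{lemma}

\begin{proof}
The claim for $\eta$ is immediate. Write $h(x)=G(Wx/\sqrt d)$, where $G$ is determined by the parameters other than $W$.

Given $X\in\cE$, the trained parameters have density $Q(Y_h\mid X)/P(Y_h\mid X)$ with respect to the prior. Here $Y_h$ is the vector of labels that $h$ assigns to $x_1,\dots,x_n$. Their relative entropy is therefore exactly $\cK_n(X)$. By convexity and Proposition \ref{prop:red}, their law given $\cE$ has relative entropy $o(d)$.

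Under the prior, $W\sim\gamma$ is independent of the other parameters. Apply the chain rule, and then (F2) conditionally on those parameters. This gives $W^\circ\sim\gamma$, independent of $G$, with $\E[\|W-W^\circ\|_F^2\mid\cE]=o(d)$. On $\cE^c$, draw $W^\circ$ independently. Thus $h$ is typical.

Given the sample, the trained parameters have relative entropy $-\log P(y_1,\dots,y_n\mid X)$ with respect to the prior. Its mean given $X\in\cE$ is at most $\cK_n(X)+n\log K$. For the posterior of $B$, the corresponding mean is a mutual information, and is at most $n\log K$. Conditional independence and convexity bound the relative entropy of $(W,W',B,B')$ given $\cE$ by $4n\log K+o(d)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:source} and Markov's inequality, there is $\delta_d\to0$ such that
\[
\cN_d=\{1\le n\le\alpha d:\ \E\ip{u}{u'}_{\rm s}^2\le\delta_d\}
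\]
omits only $o(d)$ integers. Let $n\in\cN_d$, and write $[\cdot]_\Sigma$ for $[\cdot]$ in $L^2(\normal(0,\Sigma);\R^K)$. By (N3), $[u]_{\Ss}\to0$. We prove that
\begin{equation}\label{eq:goal}
\sup_{\Sigma\in\cC}\,[h-\eta]_\Sigma\to0 .
\end{equation}
The theorem then follows from (N2), since $\Dis_{\rm t}(f,h)-\Err_{\rm t}(f)=-\ip{f}{h-\eta}_{\rm t}$.

Fix a sequence $\Sigma\in\cC$ and an integer $k\ge0$. Let $\Pi$ project onto the range of $\Ss$, and put $T_k=H_k(h)-H_k(\eta)$.

\emph{Directions seen in training.} The map $u\mapsto u_k^{\Ss}$ is a contraction. Lemmas \ref{lem:hermite} and \ref{lem:typical}, with (N1), give $[(\Ss^{1/2})^{\otimes k}T_k]\to0$. The pseudoinverse of $\Ss^{1/2}$ has norm at most $\sqrt{C_0}$. Hence $[\Pi^{\otimes k}T_k]\to0$.

\emph{Unseen directions.} The inner product of $(I-\Pi^{\otimes k})H_k(h)$ with its replica is
\[
\big\langle G_k,\big((WW'^\top/d)^{\otimes k}-(W\Pi W'^\top/d)^{\otimes k}\big)G'_k\big\rangle .
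\]
The training constraints involve $W$ only through $W\Pi$. So the restrictions of $W$ and $W'$ to $\ker\Ss$ are independent standard Gaussians, and $\|W(I-\Pi)W'^\top/d\|=o_P(1)$. Since $\|W\|,\|W'\|=O_P(\sqrt d)$, the displayed inner product is $o_P(1)$. By (N3), $[(I-\Pi^{\otimes k})H_k(h)]\to0$. The same argument applies to $\eta$.

Together these steps give $[T_k]\to0$. Multiplying by $(\Sigma^{1/2})^{\otimes k}$ and using Lemma \ref{lem:hermite} on the target gives $[u_k^\Sigma]\to0$.

\emph{High degrees.} Let $h_{>p}=(h_k^\Sigma)_{k>p}$. By \eqref{eq:mehler} and (N3),
\[
[h_{>p}]\le(\E\varrho_1^{2p})^{1/4},
\]
where $\varrho_1$ is computed from $W,W'$ and $\Sigma$. By Lemmas \ref{lem:spread} and \ref{lem:typical}, $\limsup_d[h_{>p}]$ tends to zero as $p\to\infty$. The same holds for $\eta$. Finally,
\[
[u]_\Sigma\le\sum_{k\le p}[u_k^\Sigma]+[h_{>p}]+[\eta_{>p}].
\]
Letting $d\to\infty$ and then $p\to\infty$ proves \eqref{eq:goal}. \qed

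\subsection{Proof of Corollary \ref{cor:line}}

Call the two samples $\cS^1$ and $\cS^2$. With fresh randomness, draw $\beta_i$ from the true posterior of $\beta$ given $\cS^i$, and let $\eta^i$ be the corresponding teacher. The triple $(\cS^i,h_i,\eta^i)$ has the same law as $(\cS^i,h_i,\eta)$. Given $\cS^i$, the pair $(h_i,\eta^i)$ is independent of the other pair. Applying \eqref{eq:goal} and (N2) twice gives
\[
\ip{h_1}{h_2}_j=\ip{\eta^1}{h_2}_j+o_P(1)=\ip{\eta^1}{\eta^2}_j+o_P(1),\qquad j\in\{{\rm s},{\rm t}\}.
\]
Each $\beta_i$ is marginally standard Gaussian, so $\beta_i^\top\Sigma_j\beta_i/d\to1$ in probability. Two centered jointly Gaussian variables with correlation $\rho$ have different signs with probability $\arccos(\rho)/\pi$. Therefore
\[
\cos\big(\pi\,\Dis_j(h_1,h_2)\big)=\frac{\beta_1^\top\Sigma_j\beta_2}{d(1+\sigma_\ep^2)}+o_P(1).
\]
The components of $\beta_1,\beta_2$ in $\ker\Ss$ are independent standard Gaussians, so $\beta_1^\top\Sigma_\perp\beta_2/d=o_P(1)$. This proves the first identity. For the second, take $h_2$ to be a replica of $h_1$ and apply Theorem \ref{thm:main}. \qed

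\subsection{Proof of Theorem \ref{thm:any}}

Let $\Pi_b$ be the eigenprojections of $\Ss$, of ranks $d_b\ge d/C_0$. For $x,x'$ on the sphere, put
\[
C_{x,x'}=\sum_b\frac{x^\top\Pi_bx'}{d_b}\,\Pi_b,\qquad \Sigma_x=C_{x,x}\in\cC .
\]
Let $(\tilde x,\tilde x')$ be centered and jointly Gaussian, with covariances $\Sigma_x,\Sigma_{x'}$ and cross-covariance $C_{x,x'}$.

Define $F(x)=u(x)^\top u'(x)$, where $u=h-\eta$. Then $|F|\le2$, and $F$ depends on $x$ only through $Ux$, where $U$ stacks $W,W',B,B'$ and has $m=o(d)$ rows.

The law of $F$ is invariant under independent rotations of the eigenspaces. Let $O$ be a Haar-distributed rotation of this kind. In block $b$, the pair $(O\Pi_bx,O\Pi_bx')$ is a fixed linear image of two Haar columns. Given $U$, at most $m$ coordinates of these columns matter. By (F4), the conditional law of $(UOx,UOx')$ is within $o(1)$ in total variation of that of $(U\tilde x,U\tilde x')$. Thus, uniformly in $x,x'$,
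\begin{equation}\label{eq:gaussianize}
\E F(x)=\E\ip{u}{u'}_{\Sigma_x}+o(1),\qquad \E F(x)F(x')=\E F(\tilde x)F(\tilde x')+o(1).
\end{equation}
By \eqref{eq:goal} and (N2), we also have $\sup_{\Sigma\in\cC}\E|\ip{u}{u'}_\Sigma|\to0$.

\emph{Part (i).} The first claim follows from \eqref{eq:gaussianize}, since $\E F(x)=\E|\E[u(x)\mid\cS_n]|^2$. The difference in the second claim is $-\ip{f}{\E[u\mid\cS_n]}_{\rm t}$, so Cauchy--Schwarz completes the proof.

\emph{Part (ii).} Condition on $F$ and $U$. By the maximal correlation inequality, the mean of $F(\tilde x)F(\tilde x')$ differs from $\ip{u}{u'}_{\Sigma_x}\ip{u}{u'}_{\Sigma_{x'}}$ by at most
\[
4\min\Big(1,\ \frac{\|C_{x,x'}\|\,\|U\|^2}{\sqrt{\lambda_{\min}(U\Sigma_xU^\top)\,\lambda_{\min}(U\Sigma_{x'}U^\top)}}\Big).
\]
By Lemmas \ref{lem:hermite}, \ref{lem:spread}(a) and \ref{lem:typical}, the factor multiplying $\|C_{x,x'}\|$ is $O_P(1)$, uniformly in $x,x'$.

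Now draw $x,x'$ independently from $\cD_{\rm t}$, and let $M=\E xx^\top$. Then
\[
\E(x^\top\Pi_bx')^2=\|\Pi_bM\Pi_b\|_F^2\le\|M\|_F^2=d^2\chi(\cD_{\rm t}).
\]
So $\|C_{x,x'}\|=o_P(1)$. It follows that $\E\ip{u}{u'}_{\rm t}^2=\E F(x)F(x')\to0$. Properties (N3) and (N2) give the claim.

\emph{Part (iii).} Use two of the classes, written $\pm1$, and let $f\equiv+1$. The first teacher flips a fair coin. The second outputs $\xi(x)=\prod_{j\le2k}\sign((Bx)_j)$, with $k$ from Lemma \ref{lem:parity}. By that lemma, the two laws of $\cS_n$ are within $o(1)$ in total variation.

Under the first teacher, $\Err_{\rm t}(f)=1/2$. An estimator that is consistent there must therefore tend to $1/2$ under both teachers. Under the second teacher, $\Err_{\rm t}(f)=(1-\E_{x\sim\cD_{\rm t}}\xi(x))/2$. The rows of $B$ are independent, so
\[
\E_B\big(\E_{x\sim\cD_{\rm t}}\xi(x)\big)^2=\E_{x,x'}\Big(\frac2\pi\arcsin\frac{x^\top x'}d\Big)^{2k}\ge(2/\pi)^{2k}\chi(\cD_{\rm t})^k .
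\]
The error is bounded, so it does not tend to $1/2$ in probability. \qed

\subsection{Proof of Proposition \ref{prop:frozen}}

By homogeneity we may evaluate $F$ at $\hat x=\sqrt d\,x/|x|$. On the sphere its covariance is $\sum_k\kappa_k(\hat x^\top\hat x'/d)^k$ with $\kappa_k\ge0$. The numbers $\kappa_0,\kappa_1,\kappa_2$ and $\kappa_*=\sum_{k\ge2}\kappa_k$ are positive and finite. Write
\[
F(\hat x)=b+w^\top\hat x/\sqrt d+F_*(\hat x),
\]
with independent $b\sim\normal(0,\kappa_0)$, $w\sim\normal(0,\kappa_1I_d)$ and $F_*$.

A target point is orthogonal to all training points. At such a point, $F-b$ is independent of $b$ and of the training values, so it remains $\normal(0,\kappa_1+\kappa_*)$ after training. We show that, for each fixed $D>0$ and sufficiently large $n/d$, the trained value satisfies $b<-D$ with probability tending to one. For large $D$, each model then predicts $+1$ on an expected fraction at most $\delta/2+o(1)$ of the target. The true fraction is $1/4+o_P(1)$, which gives both claims.

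\emph{A surrogate model.} Theorem 2.1 of \cite{EK10}, for the kernel $t\mapsto t^2$ in dimension $d/2$, gives
\[
\big\|\big((x_i^\top x_j/d)^2\big)_{ij}-I-(2/d)\mathbf 1\mathbf 1^\top\big\|=o_P(1).
\]
This remains true for $\hat x_i$, since $\max_i\big||x_i|^2/d-1\big|=o_P(1)$. The off-diagonal part of the terms with $k\ge3$ has Frobenius norm $o_P(1)$. Hence the covariance of $(b,w,(F_*(\hat x_i))_i)$ is within a factor $1+o_P(1)$ of its value in the surrogate model
\[
F(\hat x_i)=\bar b+w^\top\hat x_i/\sqrt d+\sqrt{\kappa_*}\,\ep_i,\qquad \bar b=b+b',
\]
where $b'\sim\normal(0,2\kappa_2/d)$ and the $\ep_i\sim\normal(0,1)$ are independent.

Let $\mathcal I$ be the interpolation event. It is a cone, and $\mathcal I\cap\{b\ge-D\}$ is preserved by shrinking toward the origin. Comparing Gaussian densities in dimension $O(d)$ shows that $\Prob(b\ge-D\mid\mathcal I)$ is at most $e^{o_P(d)}$ times its surrogate value. It suffices to bound the latter by $e^{-cd}$. All probabilities below refer to the surrogate, given the data, and $\Phi$ is the standard normal distribution function.

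\emph{Lower bound on $\Prob(\mathcal I)$.} Shift the law of $(\bar b,w)$ by $(-\Lambda t_0,\Lambda\beta)$, for a fixed $\Lambda>0$. With high probability this costs at most $C\Lambda^2d$ in relative entropy. Jensen's inequality and the law of large numbers give
\[
\log\Prob(\mathcal I)\ge-C\Lambda^2d-n\big(\omega(\Lambda)+o_P(1)\big),\qquad \omega(\Lambda)=-\E\log\Phi\Big(\frac{\Lambda|Z-t_0|+Z'}{\sqrt{\kappa_*}}\Big).
\]
Here $Z\sim\normal(0,1)$ and $Z'\sim\normal(0,\kappa_0+\kappa_1)$ are independent. By dominated convergence, $\omega(\Lambda)\to0$ as $\Lambda\to\infty$.

\emph{Upper bound.} Every halfspace $\{w^\top x\ge0\}$ contains negatively labeled source mass at least $1/4-o_P(1)$. By uniform convergence for halfspaces, when $n/d$ is large they all contain at least $n/8$ negatively labeled training points, with probability tending to one. Thus
\[
\Prob(\mathcal I,\ \bar b\ge-2D)\le\Phi(2D/\sqrt{\kappa_*})^{n/8}.
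\]
Choosing $\Lambda$ and then $\alpha_0$ large makes this at most $e^{-cd}\Prob(\mathcal I)$.

Given $\bar b$, the variable $b$ is independent of $\mathcal I$ and is Gaussian with mean $(1-O(1/d))\bar b$ and variance $O(1/d)$. So $\Prob(b\ge-D\mid\bar b)\le e^{-cd}$ whenever $\bar b<-2D$. Adding the two cases gives $\Prob(b\ge-D\mid\mathcal I)\le2e^{-cd}$. \qed

\end{document}
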